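\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Compositions of nonexpansive mappings and solvability of finite groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Halpern iteration for a finite family of nonexpansive mappings of an $(r,\delta)$-convex space can be ordered so that it is asymptotically regular for each mapping separately, and how fast. We answer this for families generating a finite semigroup. For a finite group with at least three elements, the optimal rate is $n^{-1/\ell+o(1)}$ if the group is solvable, where $\ell$ is the least length of a subnormal series with cyclic factors, and $\exp(-\Theta(\sqrt{\log n}))$ otherwise. The lower bounds hold for all orders and all step sizes, already in normed spaces. As a consequence, Cartan's fixed point theorem for finite groups holds in complete $(r,\delta)$-convex spaces whenever $\delta<1$.

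\medskip
\noindent{\em MSC:} 47J25; 47H09; 47H20; 53C23; 20D10; 68R15.

\medskip
\noindent{\em Keywords:} Rates of asymptotic regularity; Halpern iteration; Families of nonexpansive mappings; Geodesic bicombing; Solvable groups; Edit distance.
\end{abstract}

\section{Introduction}

Let $C$ be a bounded convex set, $u\in C$, and let $T_1,\ldots,T_N:C\to C$ be nonexpansive. Choosing at each step a mapping $g_n$ of the family and a number $\lambda_n\in[0,1]$, one obtains the iteration
\begin{equation}\label{H}
x_0=u,\qquad x_n=\lambda_nu+(1-\lambda_n)g_nx_{n-1}.
\end{equation}
For one mapping this is Halpern's iteration \cite{Hal}. Bauschke \cite{Bau} took the mappings in cyclic order. He proved convergence to a common fixed point in Hilbert spaces, assuming that common fixed points exist and that they are the only fixed points of the cyclic products.

Leu\c{s}tean and Nicolae \cite{LN} introduced $(r,\delta)$-convex spaces and computed in this setting, for the cyclic order and with no assumption on fixed points, uniform rates for
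\begin{equation}\label{prod}
d(x_n,g_{n+N}\cdots g_{n+1}x_n)\to0.
\end{equation}
For a single mapping of a normed space, the rate $O(1/n)$ was obtained by Sabach and Shtern \cite{SS}, and optimal bounds are given in \cite{CC,BCL}. Linear rates for Halpern-type iterations in geodesic spaces can be found in \cite{CL}.

Property \eqref{prod} concerns only the product. If $T_1$ is a rotation of the unit disc of order three and $T_2=T_1^{-1}$, it holds trivially. For $\lambda_n=1/(n+1)$ and $u\ne0$, the iterates accumulate at the points $(u+T_1^{\pm1}u)/2$, which neither mapping fixes. This suggests the following question.

\begin{quote}
Is there an order, depending only on the relations between the mappings, for which $d(x_n,T_ix_n)\to0$ for every $i$? What is the best rate?
\end{quote}

We answer it for families that generate a finite semigroup. The problem reduces to the case of a finite group $G$. For affine isometries, one pass through the group produces the average of an orbit, which is a fixed point. For isometries of a Hadamard space, it suffices to pass through the orbit periodically \cite{LP}. In both cases the structure of $G$ plays no role.

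In general, this structure determines the rate. Let $\ell(G)$ be the \emph{cyclic length} of $G$, that is, the least $\ell$ for which there is a series
\[
\{e\}=G_0\lhd G_1\lhd\cdots\lhd G_\ell=G
\]
with cyclic factors, and let $\ell(G)=\infty$ if $G$ is not solvable. (The name is used in \cite{OAI}, in an unrelated context.) Our main result is that, for $|G|\ge3$, the best rate is $n^{-1/\ell(G)+o(1)}$ if $G$ is solvable and $\exp(-\Theta(\sqrt{\log n}))$ if it is not. For the symmetric groups $S_3$, $S_4$ and $S_5$ it is, respectively,
\[
\Theta(n^{-1/2}),\qquad n^{-1/4+o(1)},\qquad \exp\big(-\Theta(\sqrt{\log n})\big).
\]
The proof shows that the residual of \eqref{H} is governed, from above and from below, by the edit distance between a word over $G$ and its translates. It then determines how small this distance can be.

\section{$(r,\delta)$-convex spaces and group actions}

Let $(X,d)$ be a metric space and $r\in(0,\infty]$. Suppose that, for each ordered pair $x,y$ with $d(x,y)\le r$, a constant speed geodesic $t\mapsto(1-t)x+ty$, $t\in[0,1]$, from $x$ to $y$ has been selected. A subset is \emph{convex} if it contains the selected geodesics between its points.

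\begin{definition}[\cite{LN}]
Let $\delta\in[0,1)$. The space $X$ is $(r,\delta)$-convex if
\[
d\big(\lambda x+(1-\lambda)y,\ \lambda x+(1-\lambda)z\big)\le\big(1-(1-\delta)\lambda\big)\,d(y,z)
\]
whenever $\lambda\in[0,1]$ and $\diam\{x,y,z\}\le r$.
\end{definition}

Normed spaces and $W$-hyperbolic spaces are $(\infty,0)$-convex. A CAT$(1)$ space is $(r,1-\cos r)$-convex for $r<\pi/2$ \cite[Proposition 2.2]{LN}.

A finite semigroup $S$ \emph{acts} on $C\subseteq X$ if each $s\in S$ defines a nonexpansive mapping of $C$ and $s(tx)=(st)x$. No compatibility with the geodesics is assumed. The \emph{residual} of $x\in C$ is
\[
R(x)=R_S(x)=\max_{s\in S}d(x,sx).
\]
Since $d(x,stx)\le d(x,sx)+d(x,tx)$, a maximum over generators would change $R$ by at most a factor $|S|$. If $S=G$ is a group, its identity $e$ acts as a retraction and $G$ acts on $eC$ by isometries. Hence
\begin{equation}\label{orbit}
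\diam Gx=R(ex)\le R(x)\le d(x,ex)+\diam Gx.
\end{equation}
If $e$ acts as the identity, we say that $G$ acts \emph{by isometries}.

We now construct the spaces used for the lower bounds. Distances defined recursively by optimal transport were used by Bravo and Cominetti \cite{BC} for the Krasnoselski--Mann iteration, and a related free construction with midpoints appears in \cite{BKS}. Let $P(Z)$ be the set of finitely supported probability measures on $Z$, and $\one_z$ the point mass at $z$. Let $W(\mu,\nu)$ be the minimum of $\int d\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$.

Let $G$ be a nontrivial finite group. The elements of $G$ are \emph{terms} of height $0$, called \emph{atoms}. For every finitely supported probability measure $\nu$ on terms there is a new term $[\nu]$, whose height exceeds by one the largest height in the support of $\nu$. The group acts on atoms by left translation, and on the other terms by $g[\nu]=[g_*\nu]$.

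Put $\mathcal M(p)=\{\one_p\}$ if $p$ is an atom and $\mathcal M(p)=\{\one_p,\nu\}$ if $p=[\nu]$. We say that the choice $\nu$ \emph{opens} $p$. Let $d$ be the $0$--$1$ metric on atoms. For all other pairs define, by induction on the sum of the heights,
\begin{equation}\label{rec}
d(p,q)=\min\big\{W(\mu,\mu'):\ \mu\in\mathcal M(p),\ \mu'\in\mathcal M(q),\ (\mu,\mu')\ne(\one_p,\one_q)\big\}.
\end{equation}

\begin{proposition}\label{free}
The function $d$ is a $G$-invariant pseudometric. The associated metric space $X_G$ has diameter $1$, and $\beta(\nu)=[\nu]$ defines an equivariant nonexpansive mapping $\beta:(P(X_G),W)\to X_G$ with $\beta(\one_x)=x$.
\end{proposition}

\begin{proof}
Symmetry, invariance, $0\le d\le1$ and $d(p,p)=0$ follow by induction. We prove $d(p,z)\le d(p,q)+d(q,z)$ by induction on the sum of the three heights. This is clear for three atoms. If a minimizer for $d(p,q)$ does not open $q$, then it opens $p=[\nu]$, and
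\[
d(p,z)\le\int d(\cdot,z)\,d\nu\le\int d(\cdot,q)\,d\nu+d(q,z)=d(p,q)+d(q,z).
\]
The case in which a minimizer for $d(q,z)$ does not open $q$ is symmetric. In the remaining case $q=[\nu]$, $d(p,q)=W(\mu,\nu)$ and $d(q,z)=W(\nu,\mu')$, with $\mu\in\mathcal M(p)$ and $\mu'\in\mathcal M(z)$. Gluing optimal couplings along $\nu$ and using the induction hypothesis gives $d(p,z)\le W(\mu,\mu')\le d(p,q)+d(q,z)$.

Finally, \eqref{rec} gives $d([\nu],[\nu'])\le W(\nu,\nu')$ and $d([\one_p],p)=0$. So $\beta$ is well defined and has the stated properties.
\end{proof}

We obtain two examples, both $(\infty,0)$-convex and of diameter $1$.
\begin{itemize}
\item[(A)] $C=X_G$ and $u=e$, with the geodesics $t\mapsto\beta((1-t)\one_x+t\one_y)$. These form a reversible conical bicombing \cite[Lemma 2.5]{Bas2}, so $C$ is $W$-hyperbolic. The group acts by isometries and preserves the bicombing.
\item[(B)] $C=P(X_G)$ and $u=\one_e$. This is a convex subset of a normed space, for the Kantorovich--Rubinstein norm, and we use its linear segments. An element $g$ acts by the nonexpansive mapping $\xi\mapsto\one_{g\beta(\xi)}$.
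\end{itemize}
The mapping $\beta$ sends the iterates \eqref{H} in (B) to those in (A), and $\diam G\xi=R(\beta(\xi))$. By \eqref{orbit}, lower bounds on the residual in (A) therefore hold in (B).

\section{Optimal rates of asymptotic regularity}

From now on $G$ is a nontrivial finite group, and $A,A_0,A_1,\ldots\ge1$ denote constants depending only on $G$. The value of $A$ may change from line to line. We write $G^{(k)}$ for the $k$-th derived subgroup, with $G^{(0)}=G$.

\begin{theorem}\label{upper}
There are a sequence $(g_n)$ in $G$ and numbers $A,\gamma>0$, all depending only on $G$, with the following property. Put
\[
\Phi(n)=\begin{cases}n^{-1/\ell(G)}&\text{if $G$ is solvable,}\\ \exp(-\gamma\sqrt{\log n})&\text{otherwise.}\end{cases}
\]
Let $G$ act on a convex subset $C$ of an $(r,\delta)$-convex space, let $u\in C$ and $M\in(0,\infty)$, and assume either
\begin{enumerate}
\item[(a)] $\diam C\le M\le r$, or
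\item[(b)] $G$ acts by isometries, $R(u)\le(1-\delta)M$ and $2M\le r$.
\end{enumerate}
Then the iteration \eqref{H} with $\lambda_n=2/((1-\delta)n+2)$ satisfies, for all $n\ge1$,
\[
d(x_n,u)\le M\qquad\text{and}\qquad R(x_n)\le\frac{AM}{1-\delta}\,\Phi(n).
\]
\end{theorem}

\begin{theorem}\label{lower}
Let $|G|\ge3$. In both examples {\rm(A)} and {\rm(B)}, for every $n\ge2$ and every choice of $g_1,\ldots,g_n\in G$ and $\lambda_1,\ldots,\lambda_n\in[0,1]$, the iteration \eqref{H} satisfies
\begin{enumerate}
\item[(i)] $R(x_n)\ge n^{-1/\ell(G)}\exp(-A\sqrt{\log n})$, where $1/\infty=0$;
\item[(ii)] $R(x_n)\ge A^{-k}n^{-1/k}$ for every $k\ge1$ with $G^{(k-1)}\ne\{e\}$.
\end{enumerate}
\end{theorem}

The proofs are given in the next section. The assumption $|G|\ge3$ is needed, since in (A) an involution $g$ fixes the midpoint of $u$ and $gu$. The two theorems determine the exponent for every solvable group of order at least three. By (ii), they match up to a constant factor when the derived series has cyclic factors, for example for $S_3$. We do not know whether the exponential factor in (i) can be removed for all solvable groups, and we make no claim of optimality for the dependence on $\delta$.

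The next corollary reduces arbitrary finite semigroups to groups.

\begin{corollary}\label{semi}
Let $S$ be a finite semigroup.
\begin{enumerate}
\item[(i)] If $S$ has two disjoint right ideals, then it acts on a simplex of diameter $2$ in such a way that $R_S\ge1$ everywhere.
\item[(ii)] Otherwise $G=Se$ is a group for some idempotent $e\in S$. If $G$ is trivial, then $ex$ is a common fixed point for every action and every $x$. If not, Theorem \ref{upper}{\rm(a)} and, when $|G|\ge3$, Theorem \ref{lower} hold for actions of $S$ and the residual $R_S$, with the rates of $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Adjoin an identity to obtain $S^1$, and let $S$ act by left translation on $P(S^1)$ with the $\ell^1$-norm. If $s,t$ lie in disjoint right ideals, then $sx$ and $tx$ have disjoint supports, so $\|sx-tx\|=2$.

(ii) By the Rees--Suschkewitsch theorem \cite{CP}, the minimal ideal of $S$ is the disjoint union of the minimal right ideals and contains an idempotent $e$. Moreover, $eS$ is a minimal right ideal and $eSe$ is a group. Under our assumption the minimal ideal is $eS$, so $Se=eSe$. For $s\in S$,
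\[
d(x,sx)\le d(x,ex)+d(ex,sex)+d(sex,sx)\le3R_G(x),
\]
which gives the upper bound. For the lower bound, let $S$ act in (A) and (B) through the surjective homomorphism $s\mapsto se$.
\end{proof}

Allowing only generators of $S$ in \eqref{H} changes only the constants. Indeed, products can be formed by steps with $\lambda_n=0$, and $R(sx)\le2R(x)$. The results also cover the second iteration studied in \cite{LN}, namely $x'_0=u$, $x'_n=g_n(\lambda_nu+(1-\lambda_n)x'_{n-1})$. The points $z_n=\lambda_{n+1}u+(1-\lambda_{n+1})x'_n$ follow \eqref{H} with shifted step sizes, and $R(x'_n)=\diam Gz_{n-1}$.

Theorem \ref{lower} concerns iterations with a fixed anchor $u$. For isometries, moving the anchor gives geometric convergence and hence a fixed point theorem.

\begin{corollary}\label{cartan}
Let $G$ act by isometries on a nonempty complete convex subset $C$ of an $(r,\delta)$-convex space. If $\diam C\le r$, or if $R(u)\le(1-\delta)r/2$ for some $u\in C$, then $G$ has a fixed point. In the second case, for every $\theta\in(0,1)$, there is one within distance $R(u)/((1-\delta)(1-\theta))$ of $u$.
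\end{corollary}

\begin{proof}
For $r=\infty$ the second condition always holds. For $r<\infty$ the first implies the second, by Theorem \ref{upper}(a). Choose $n$ with $A\Phi(n)\le\theta(1-\delta)^2$ and put $u_0=u$. As long as $R(u_k)>0$, let $u_{k+1}$ be the $n$-th iterate with anchor $u_k$. Theorem \ref{upper}(b), with $M=R(u_k)/(1-\delta)$, gives $R(u_{k+1})\le\theta R(u_k)$ and $d(u_{k+1},u_k)\le R(u_k)/(1-\delta)$. So the sequence stops at, or converges to, a fixed point within the stated distance.
\end{proof}

For complete spaces with an equivariant conical bicombing, fixed points of finite groups are obtained from the barycenters of Es-Sahib and Heinich \cite{EH}; see \cite{Bas1} and \cite[Proposition 1.3]{Dan}. Related results without equivariance are \cite[Theorem 5.1]{DL}, for one periodic mapping, and \cite[Section 4]{Bas2}, for compact spaces. All of these assume the conical inequality. Corollary \ref{cartan} allows every $\delta<1$, requires no control on how geodesics depend on their initial point, and uses neither equivariance nor compactness.

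Two other works are close in spirit. Poloni \cite{Pol} used the simplicity of the alternating groups to show that certain ways of assembling symmetric matrix means fail for five or more variables. Best and Peres \cite{BP} determine the growth of edit distances in substitution systems. They obtain $n\exp(-\Theta(\sqrt{\log n}))$ for the Thue--Morse word and its complement, the upper bound being due to Blikstad \cite{Bli}. Their lower bounds concern the words of a given system, whereas we need a bound for all words, in terms of the group alone.

\section{Proofs of the main results}

For finite words $v,w$ over the alphabet $G$, let $E(v,w)$ be the least number of insertions and deletions that turn $v$ into $w$. This is a metric, it is subadditive under concatenation, and it is invariant under the letterwise action $w\mapsto gw$. If $|v|=|w|$, then removing the last letter of both words does not increase $E$, because it shortens a longest common subsequence by at most one.

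Assume the hypotheses of Theorem \ref{upper}, and put $c=1-\delta$ and $b=2/c$. Then $\lambda_n=b/(n+b)$, and we set $\lambda_0=1$. Let $Y=eC$ in case (a), and let $Y=\{y\in C:d(y,p)\le M\text{ for all }p\in Gu\}$ in case (b). In both cases $Y$ is invariant, contains $Gu$, lies within distance $M$ of $u$, and $\diam(Y\cup\{u\})\le r$. For $a\in G$ and $y\in Y$ define
\[
h^a_\lambda y=a\big(\lambda u+(1-\lambda)a^{-1}y\big).
\]
Then $h_0^ay=y$ and $gh^a_\lambda y=h^{ga}_\lambda gy$. For $y,z\in Y$,
\begin{equation}\label{h}
d(h^a_\lambda y,h^a_\lambda z)\le(1-c\lambda)d(y,z),\qquad d(h^a_\lambda y,h^a_\mu y)\le|\lambda-\mu|M.
\end{equation}
Moreover $h^a_\lambda(Y)\subseteq Y$. This is clear in case (a). In case (b), for $p\in Gu$,
\[
d(h^a_\lambda y,p)\le d(h^a_\lambda y,h^a_\lambda p)+d(h^a_\lambda p,p)\le(1-c\lambda)M+\lambda cM=M.
\]
For a word $v=v_1\cdots v_i$ write $h_v=h^{v_i}_{\lambda_i}\circ\cdots\circ h^{v_1}_{\lambda_1}$. The first lemma uses the step sizes of Sabach and Shtern \cite{SS}, rescaled by $c$, and extends their induction to pairs of words.

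\begin{lemma}\label{edit}
Let $p,q\in Gu$, and let $v,w$ be words of lengths $i\le j$. Then
\[
d(h_vp,h_wq)\le M\lambda_j\big(E(v,w)+1\big).
\]
\end{lemma}

\begin{proof}
We use induction on $i+j$, the case $j=0$ being clear. Put $E=E(v,w)$, so that $j-i\le E$. For $1\le i\le j$ we have
\begin{equation}\label{steps}
\lambda_i-\lambda_j\le\frac{E\lambda_j}{i+b},\qquad
(1-c\lambda_i)\lambda_{j-1}\le\frac{i+b-2}{i+b-1}\lambda_j\le\Big(1-\frac1{i+b}\Big)\lambda_j.
\end{equation}
Let a prime denote removal of the last letter. A longest common subsequence either matches the two last letters with each other or omits one of them. This gives three cases, and in each we use \eqref{h}.

If $v_i=w_j$ and $E(v',w')=E$, then the distance is at most
\[
(1-c\lambda_i)M\lambda_{j-1}(E+1)+(\lambda_i-\lambda_j)M\le M\lambda_j(E+1).
\]
If $i\ge1$ and $E(v',w)=E-1$, then it is at most
\[
(1-c\lambda_i)M\lambda_jE+\lambda_iM\le M\lambda_j\Big(\Big(1-\frac2{i+b}\Big)E+1+\frac E{i+b}\Big)\le M\lambda_j(E+1).
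\]
Finally, let $E(v,w')=E-1$. By symmetry we may assume $i<j$. Then the distance is at most $(1-c\lambda_j)M\lambda_{j-1}E+\lambda_jM\le M\lambda_j(E+1)$.
\end{proof}

The second lemma provides almost invariant words. As for substitution words \cite{Bli,BP}, the method is to align blocks by a shift and to argue recursively.

\begin{lemma}\label{words}
There are a sequence $(a_n)_{n\ge1}$ in $G$ and a number $\gamma>0$ such that every prefix $w=a_1\cdots a_n$ satisfies $E(w,gw)\le An\Phi(n)$ for all $g\in G$.
\end{lemma}

\begin{proof}
If $G$ is cyclic with generator $a$, take $a_n=a^n$. Assume that $G$ is not cyclic. For $H\le G$ put $D_H(w)=\max_{g\in H}E(w,gw)$, and let $f(n)=\min_{|w|=n}D_G(w)$. The function $f$ is nondecreasing and subadditive. We first show that $f(n)\le An\Phi(n)$. Below, $v^m$ denotes the concatenation of $m$ copies of $v$, and $w_0$ is the one-letter word $e$.

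Let $G$ be solvable and $\ell=\ell(G)$. Take a series $(G_i)$ of length $\ell$ in which $G_i/G_{i-1}$ is cyclic of order $k_i$, generated by the class of $t_i$. For $m\ge1$ define
\[
w_i=\big((w_{i-1})(t_iw_{i-1})\cdots(t_i^{k_i-1}w_{i-1})\big)^m,\qquad \eps_i=D_{G_i}(w_i)/|w_i|.
\]
Let $g\in t_i^sG_{i-1}$ with $0\le s<k_i$. By normality, $gt_i^j\in t_i^{j'}G_{i-1}$, where $j'$ is $s+j$ reduced modulo $k_i$. Hence $gw_i$ is within distance $\eps_{i-1}|w_i|$ of the cyclic shift of $w_i$ by $s$ blocks. This shift is within distance $2|w_i|/m$ of $w_i$. So $\eps_\ell\le2\ell/m$, while $|w_\ell|=|G|m^\ell$. Taking $m=\lceil n^{1/\ell}\rceil$ gives $f(n)\le An^{1-1/\ell}$.

For an arbitrary group $G=\{t_1,\ldots,t_k\}$ define instead
\[
w_i=\big((t_1w_{i-1})\cdots(t_kw_{i-1})\big)^m,\qquad\eps_i=D_G(w_i)/|w_i|.
\]
Given $g$, a cyclic shift of $w_i$ by fewer than $k$ blocks agrees with $gw_i$ in every $k$-th block. The other pairs of corresponding blocks are at distance at most $D_G(w_{i-1})$. Thus $\eps_i\le(1-1/k)\eps_{i-1}+2/m$, and so $\eps_i\le2\exp(-i/k)+2k/m$. With $m=2^sk$ and $i=ks$ we obtain a word of length $n_s\le\exp(As^2)$ and $\eps_i\le4\cdot2^{-s}$. For $n\ge n_s$ it follows that $f(n)\le\lceil n/n_s\rceil f(n_s)\le8\cdot2^{-s}n$. The choice $s=\lfloor\sqrt{(\log n)/A}\rfloor$ gives $f(n)\le An\exp(-\gamma\sqrt{\log n})$ for some $\gamma\in(0,1/3]$.

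Now concatenate words of lengths $1,2,4,\ldots$ that attain $f$. A prefix $w$ of length $n$ satisfies $D_G(w)\le\sum_{2^j\le n}f(2^j)$. The numbers $2^j\Phi(2^j)$ grow by a factor of at least $\sqrt2$ at each step, so this sum is at most $An\Phi(n)$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Take $(a_n)$ from Lemma \ref{words}, and put $a_0=e$, $g_n=a_n^{-1}a_{n-1}$ and $y_n=a_nx_n$. By induction, $g_nx_{n-1}=a_n^{-1}y_{n-1}\in Y$, the point $x_n$ is well defined, and $y_n=h^{a_n}_{\lambda_n}y_{n-1}$. In particular $d(x_n,u)\le M$. Also, $x_n$ is within distance $\lambda_nM$ of a point of $Y$, and this point is fixed by $e$. So $d(x_n,ex_n)\le2\lambda_nM$.

For $w=a_1\cdots a_n$ we have $y_n=h_w(eu)$ and $gy_n=h_{gw}(gu)$. Since $Gx_n=Gy_n$, inequality \eqref{orbit} and Lemmas \ref{edit} and \ref{words} give
\[
R(x_n)\le M\lambda_n\Big(3+\max_{g\in G}E(w,gw)\Big)\le\frac{2M}{cn}\big(3+An\Phi(n)\big).
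\]
As $n\Phi(n)$ is bounded away from zero, the theorem follows. \hfill$\Box$

\subsection{From iterates to step functions}

To treat arbitrary step sizes we replace words by step functions. Intervals are of the form $[s,s')$, and Lebesgue measure is denoted by $|\cdot|$. For a step function $w:I\to G$, let $N(w)$ be the number of maximal intervals on which it is constant.

A \emph{$g$-matching} of $w$ is a strictly increasing mapping $\phi$ from a finite, possibly empty, union of subintervals of $I$ into $I$, which is a translation on each subinterval and satisfies $w(\phi(s))=gw(s)$. Put
\[
\loss\phi=|I\setminus\dom\phi|=|I\setminus\ran\phi|,\qquad |g|_w=\inf_\phi\frac{\loss\phi}{|I|},
\]
where $\phi$ ranges over the $g$-matchings. Inverting and composing matchings shows that $|g^{-1}|_w=|g|_w\le1$ and $|gh|_w\le|g|_w+|h|_w$. For $s\in\dom\phi$,
\begin{equation}\label{disp}
\phi(s)-s=\big|\{t\in I\setminus\ran\phi:t<\phi(s)\}\big|-\big|\{t\in I\setminus\dom\phi:t<s\}\big|,
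\end{equation}
so $|\phi(s)-s|\le\loss\phi$. If $J\subseteq I$ is an interval, the restriction $\phi_J$ of $\phi$ to $J\cap\phi^{-1}(J)$ is a $g$-matching of $w|_J$, and
\begin{equation}\label{restr}
\loss\phi_J\le|J\setminus\dom\phi|+2\sup_{s\in J\cap\dom\phi}|\phi(s)-s|\le3\loss\phi.
\end{equation}
If $g\ne e$ and $w$ is constant on $J$, then $\phi_J$ is empty. Taking the longest such $J$ gives
\begin{equation}\label{floor}
|g|_w\ge\frac1{3N(w)}\qquad(g\ne e).
\end{equation}

\begin{lemma}\label{extract}
Let $|G|\ge3$, and let $x_n$ be given by \eqref{H} in example {\rm(A)}. If $\eps=R(x_n)\le1/48$, then there is a step function $w$ with $N(w)\le n+1$ and $|g|_w\le72\eps$ for all $g\in G$.
\end{lemma}

\begin{proof}
Regard the iterates as terms, so that $x_k=[\lambda_k\one_e+(1-\lambda_k)\one_{g_kx_{k-1}}]$. Put $a_0=e$, $a_{i+1}=a_ig_{n-i}$, $\alpha_i=\lambda_{n-i}$ for $i<n$, and $p_i=a_ix_{n-i}$ for $i\le n$. Then
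\[
p_0=x_n,\qquad p_i=[\alpha_i\one_{a_i}+(1-\alpha_i)\one_{p_{i+1}}]\quad(i<n),\qquad p_n=a_n.
\]
Let $t_i=\prod_{j<i}(1-\alpha_j)$ for $0\le i\le n$, and $t_{n+1}=0$. Define $w:[0,1)\to G$ by $w=a_i$ on $I_i=[1-t_i,1-t_{i+1})$.

Assign to each term $p$ a probability measure $\mu_p$ on $G$, by $\mu_a=\one_a$ and $\mu_{[\nu]}=\int\mu_q\,d\nu(q)$. Induction in \eqref{rec} gives $|\mu_p(a)-\mu_q(a)|\le d(p,q)$. In particular $d(a,q)\ge1-\mu_q(a)$ for every atom $a$. Since $\mu_{gp_0}(a)=\mu_{p_0}(g^{-1}a)$, the values of $\mu_{p_0}$ differ by at most $\eps$. So they are at most $1/3+\eps\le17/48$.

We have $|I_i|\le\mu_{p_0}(a_i)$ and $t_i\mu_{p_i}\le\mu_{p_0}$. Therefore, if $t_i>5/6$, then $i<n$ and $t_{i+1}>23/48$, and the values of $\mu_{p_i}$ and $\mu_{p_{i+1}}$ are at most $17/23$. Thus
\begin{equation}\label{far}
t_i>5/6\ \Longrightarrow\ \text{$p_i$ and $p_{i+1}$ are at distance at least $1/4$ from every atom.}
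\end{equation}

Fix $g\in G$ and put $q_j=gp_j$. We construct triples $(i,j,\rho)$ with $\rho\le\min\{t_i,t_j\}$, starting from $(0,0,1)$ and stopping as soon as $\rho\le5/6$. Suppose that $\rho>5/6$. Take a minimizer in \eqref{rec} for $d(p_i,q_j)$ and an optimal coupling. Let $i'=i+1$ if the minimizer opens $p_i$, and $i'=i$ otherwise. Define $j'$ in the same way.

Let $\kappa$ be the mass that the coupling gives to $(p_{i'},q_{j'})$, and let $\kappa_0$ be the mass that it gives to pairs of equal atoms. Every other pair in its support consists of two distinct atoms, or of an atom and a term covered by \eqref{far} up to translation. Hence
\begin{equation}\label{unroll}
d(p_i,q_j)\ge\kappa\,d(p_{i'},q_{j'})+\tfrac14(1-\kappa-\kappa_0).
\end{equation}
The next triple is $(i',j',\rho\kappa)$. It satisfies $\rho\kappa\le\min\{t_{i'},t_{j'}\}$, because $\kappa\le1-\alpha_i$ if $p_i$ is opened, and likewise for $q_j$.

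If $\kappa_0>0$, then both terms are opened, $a_i=ga_j$, and $\rho\kappa_0\le\min\{t_i\alpha_i,t_j\alpha_j\}=\min\{|I_i|,|I_j|\}$. In this case let $\phi$ translate a subinterval of $I_j$ of length $\rho\kappa_0$ into $I_i$. Both indices increase after such a step, so $\phi$ is increasing.

The process stops, since $i+j$ increases at every step. Let $(i,j,\rho)$ now be the final triple. As $\rho\le\min\{t_i,t_j\}$, the mapping $\phi$ is a $g$-matching of the restriction of $w$ to $[0,1-\rho)$. Multiplying each instance of \eqref{unroll} by the current value of $\rho$ and adding gives
\[
\eps\ge d(p_0,q_0)\ge\tfrac14\big(1-\rho-|\dom\phi|\big).
\]
So the loss of this matching is at most $4\eps$. By \eqref{restr}, its restriction to $[0,1/6)$ has loss at most $12\eps$. The function $w|_{[0,1/6)}$ is as required.
\end{proof}

\subsection{Almost invariant step functions}

On a well chosen short interval, good matchings are almost translations. Commutators then move points very little, as in the Zassenhaus-type arguments for groups of mappings close to the identity \cite{Ghy}. So do products whose translation lengths almost cancel, and we find many of these using the geometry of numbers.

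For $H\le G$ and $t>0$, let $H_t(w)$ be the subgroup generated by $\{h\in H:|h|_w\le t\}$. Its elements satisfy $|h|_w\le|G|t$. If $G$ is solvable, put
\[
\Lambda(w,H)=\int_0^1\ell\big(H_t(w)\big)\,\frac{dt}t.
\]
This is finite by \eqref{floor}. Note that $\ell$ does not increase on passing to a subgroup.

\begin{lemma}\label{zoom}
There is $A_0\ge20$ with the following property. Let $\{e\}\ne H\le G$, let $K\ge20$ be an integer, and let $w$ be a step function with $|h|_w\le1/K$ for all $h\in H$. Then $w$ has a restriction $w'$ to a subinterval such that
\begin{enumerate}
\item[(i)] $N(w')\le A_0N(w)/K$;
\item[(ii)] $|[g,h]|_{w'}\le A_0\max\{|g|_w,|h|_w\}$ for all $g,h\in H$;
\item[(iii)] $\Lambda(w,H)\le\Lambda(w',H)+\log K+A_0$, if $G$ is solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $I=[0,1)$, and put $\tau=1/K$. Let $h_1,\ldots,h_m$ be the nontrivial elements of $H$, and let $\eps_j=|h_j|_w\in(0,\tau]$. Choose $h_j$-matchings $\phi_j$ with loss at most $2\eps_j$. They move points by at most $2\eps_j\le2\tau$. The set $Z_j=(I\setminus\dom\phi_j)\cup(I\setminus\ran\phi_j)$ has measure at most $4\eps_j$.

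\smallskip
\emph{Choice of the interval.} There are at least $K/40$ disjoint subintervals of length $20\tau$. Apply Markov's inequality to $m+1\le|G|$ quantities, and put $A_1=160|G|$. We find one of these subintervals, $U$, which contains at most $A_1N(w)\tau$ jumps of $w$ and satisfies $|Z_j\cap U|\le A_1\eps_j\tau$ for all $j$. Let $J$ be the middle subinterval of $U$ of length $\tau$, and let $w'=w|_J$. By \eqref{floor} we have $1\le3N(w)\tau$, so (i) holds.

Points within $7\tau$ of $J$ and their images under $\phi_j$ lie in $U$. By \eqref{disp}, the function $\phi_j(s)-s$ oscillates by at most $A_1\eps_j\tau$ on such points. Hence there are numbers $v_j$ with $|v_j|\le2\eps_j$ such that
\begin{equation}\label{transl}
|\phi_j^{\sigma}(s)-s-\sigma v_j|\le A_1\eps_j\tau
\end{equation}
whenever $\sigma=\pm1$, $s\in\dom\phi_j^\sigma$ and $s$ is within $5\tau$ of $J$.

\smallskip
\emph{Products.} Let $h=h_{j_k}^{\sigma_k}\cdots h_{j_1}^{\sigma_1}$, where $\sigma_i=\pm1$. Put $\omega=\sum_i\eps_{j_i}$ and $\Sigma_i=\sum_{l\le i}\sigma_lv_{j_l}$. We claim that if $|\Sigma_i|\le4\tau$ for all $i$, then
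\begin{equation}\label{product}
|h|_{w'}\le3A_1\omega+2K|\Sigma_k|.
\end{equation}
We may assume $A_1\omega\le1$. Apply $\phi_{j_1}^{\sigma_1},\ldots,\phi_{j_k}^{\sigma_k}$ in turn to $s\in J$. By \eqref{transl} and induction, the $i$-th image, if it is defined, is within $A_1\omega\tau\le\tau$ of $s+\Sigma_i$. So it is within $5\tau$ of $J$. The set of those $s$ for which the first failure occurs at step $i$ is carried by the preceding steps, with preservation of measure, into $Z_{j_i}\cap U$. Thus the composition is defined on $J$ outside a set of measure $A_1\omega\tau$, and it moves points of $J$ by at most $|\Sigma_k|+A_1\omega\tau$. Now \eqref{restr} gives \eqref{product}.

For a commutator we have $|\Sigma_i|\le4\tau$ and $\Sigma_4=0$. This proves (ii).

\smallskip
\emph{A lattice basis.} Define a norm on $\mathbb R^m$ by
\[
\|x\|=\max\Big\{\sum_j\eps_j|x_j|,\ K|v\cdot x|\Big\}.
\]
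For $x\in\mathbb Z^m$ there is a product $h(x)$, consisting of $|x_j|$ factors $h_j^{\operatorname{sgn}x_j}$ for each $j$, such that
\begin{equation}\label{hx}
|h(x)|_{w'}\le(3A_1+2)\|x\|.
\end{equation}
This is trivial if $\|x\|>1$. Otherwise $|v\cdot x|\le\tau$. Order the factors so that, whenever possible, the next summand of $\Sigma_i$ has sign opposite to that of the current sum. When the current sum is nonzero and this is impossible, the remaining partial sums move monotonically to $v\cdot x$. So $|\Sigma_i|\le2\tau$ for all $i$, and \eqref{product} applies.

The body $B=\{x:\sum_j\eps_j|x_j|\le1\}$ has volume $2^m/(m!\prod_j\eps_j)$, and $|v\cdot x|\le2$ on $B$. Cut it into $2K$ pieces, on each of which $v\cdot x$ varies by at most $2/K$. One piece $Q$ has volume at least $\vol B/(2K)$. The set $\frac12(Q-Q)$ lies in the unit ball of $\|\cdot\|$ and contains a translate of $\frac12Q$. So this ball has volume at least $1/(2Km!\prod_j\eps_j)$.

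We use Minkowski's second theorem in Mahler's form \cite[Chapters V and VIII]{Cas}: for a norm on $\mathbb R^m$ whose unit ball has volume $V$, the lattice $\mathbb Z^m$ has a basis whose norms have product at most $c_m/V$, where $c_m$ depends only on $m$. It gives a basis $b_1,\ldots,b_m$ of $\mathbb Z^m$ with
\begin{equation}\label{mink}
\prod_i\|b_i\|\le A_2K\prod_j\eps_j.
\end{equation}

\smallskip
\emph{Proof of (iii).} For $t>0$ put $F_t=\{j:\eps_j\le t\}$ and $F'_t=\{i:\|b_i\|\le t\}$. The vectors $b_i$ with $i\in F'_t$ have integer coordinates, so they are supported in $F_t$. They are part of a basis of $\mathbb Z^m$, so the quotient of $\mathbb Z^{F_t}$ by the subgroup they generate is torsion-free. It is therefore free abelian, of rank $\#F_t-\#F'_t\ge0$.

Let $L_t\le H_t(w)$ be generated by the commutator subgroup of $H_t(w)$ and the elements $h(b_i)$, $i\in F'_t$. It is normal in $H_t(w)=\langle h_j:j\in F_t\rangle$, and $H_t(w)/L_t$ is a quotient of the free abelian group just described. By (ii) and \eqref{hx}, $L_t\le H_{A_3t}(w')$. Consequently
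\[
\ell\big(H_t(w)\big)\le\ell\big(H_{A_3t}(w')\big)+\#F_t-\#F'_t.
\]
Integrate over $(0,1)$ against $dt/t$. The first term on the right contributes at most $\Lambda(w',H)+\ell(G)\log A_3$. By \eqref{mink}, the rest contributes at most
\[
\int_0^\infty(\#F_t-\#F'_t)\,\frac{dt}t=\log\frac{\prod_i\|b_i\|}{\prod_j\eps_j}\le\log K+\log A_2.
\]
This proves (iii), for $A_0$ large enough.
\end{proof}

\begin{proposition}\label{comb}
Let $w$ be a step function with $N(w)\le N$, where $N\ge2$, and put $\eta=\max_{g\in G}|g|_w$. Then
\[
\eta\ge N^{-1/\ell(G)}\exp(-A\sqrt{\log N}),
\]
and $\eta\ge A^{-k}N^{-1/k}$ whenever $k\ge1$ and $G^{(k-1)}\ne\{e\}$.
\end{proposition}

\begin{proof}
We begin with the second bound. Put $A_4=A_0|G|$ and $K=\lfloor A_0N^{1/k}\rfloor+1$, and suppose that $A_4^{k-1}\eta\le1/K$. Each element of a derived subgroup is a product of at most $|G|$ commutators. By Lemma \ref{zoom}(ii), we can therefore apply that lemma successively with $H=G^{(0)},\ldots,G^{(k-1)}$: at stage $i$, the elements of $G^{(i)}$ have norm at most $A_4^i\eta\le1/K$. By Lemma \ref{zoom}(i), the last step function has at most $N(A_0/K)^k<1$ intervals of constancy, which is impossible. Hence $\eta>A_4^{1-k}/K\ge A_4^{-k}N^{-1/k}$.

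Put $L=\sqrt{\log N}$. If $G$ is not solvable, the choice $k=\lceil L\rceil$ gives the first bound.

Let $G$ be solvable and $K=\lceil A_0\exp L\rceil$. Starting from $(w,G)$, we modify the current pair $(w,H)$ as follows, as long as $H\ne\{e\}$.

If $|h|_w\le1/K$ for all $h\in H$, replace $w$ by the function $w'$ of Lemma \ref{zoom}. This decreases $\Lambda$ by at most $L+A$ and divides $N(w)$ by at least $\exp L$. Since $N=\exp(L^2)$, there are at most $L$ such steps.

Otherwise replace $H$ by $H_{t_0}(w)$, where $t_0=1/(K|G|)$. All elements of this subgroup have norm at most $1/K$, so it is proper, and there are at most $|G|$ such steps. The groups $H_t(w)$ with $t\le t_0$ do not change. So $\Lambda$ decreases by at most $\ell(G)\log(1/t_0)\le A(L+1)$.

The process ends with $H=\{e\}$ and $\Lambda=0$. For the initial pair it follows that $\Lambda(w,G)\le L^2+A(L+1)$. On the other hand, for this pair the integrand equals $\ell(G)/t$ when $t\ge\eta$. Therefore
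\[
\ell(G)\log(1/\eta)\le\log N+A(L+1),
\]
and the first bound follows, since $L\ge\sqrt{\log2}$.
\end{proof}

A word $w$ of length $n$ defines a step function on $[0,n)$ with $|g|_w\le E(w,gw)/(2n)$. So Proposition \ref{comb} also shows that the least value of $\max_gE(w,gw)$ over words of length $n$ is $n^{1-1/\ell(G)+o(1)}$ for solvable $G$, and $n\exp(-\Theta(\sqrt{\log n}))$ otherwise.

\subsection{Proof of Theorem \ref{lower}}

As noted after Proposition \ref{free}, it suffices to consider example (A). If $R(x_n)>1/48$, both bounds hold once $A$ is large. Otherwise Lemma \ref{extract} gives a step function $w$ with $N(w)\le n+1$ and $\max_g|g|_w\le72R(x_n)$. Apply Proposition \ref{comb} with $N=n+1$. Since $n\ge2$, the factor $72$ and the passage from $n+1$ to $n$ are absorbed by increasing $A$. \hfill$\Box$

\end{document}
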